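# Can Lowering One Layer's Learning Rate Destabilize Momentum SGD on Quadratics?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2026) proved that momentum SGD with a frozen preconditioner has a unique critical learning rate (LR) for mean-square stability on a stochastic quadratic. If each layer has its own LR, this says that the stable region is star-shaped. We ask how much more is true, for i.i.d. symmetric batch Hessians and no weight decay.

Without momentum, or without noise, lowering one layer's LR preserves stability. For every momentum $\beta\in(0,1)$, however, once the first layer's LR is fixed, any two disjoint compact sets of LRs for the other layers can be made stable and unstable, respectively, by a least-squares problem. As $\beta\to1$, every continuous star-shaped boundary can be approximated on compact sets.

For fixed $\beta$ and $m$ layers whose LR multipliers lie in $[1,2]$, we characterize the possible critical-LR profiles by one inequality, up to a factor $O(m^2)$. We also show that the largest factor by which lowering multipliers can reduce the critical LR in dimension $d$ is $\Theta(\min\{d,1/(1-\beta)\})$.

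## 1 Introduction

The stability of an optimizer is usually studied on a quadratic model of the loss. For full-batch gradient descent, the model is stable when the LR is below $2/\lambda_{\max}$, and neural network training tends to run near this *Edge of Stability* (Cohen et al., 2021). Adaptive methods are treated by freezing the preconditioner (Cohen et al., 2022).

Cai et al. (2026) extended this picture to momentum with general mini-batch Hessian noise. They proved that the mean-square stable LRs form one interval $(0,\eta_\star)$, and used $\eta_\star$ to define the Edge of Stability in LLM pretraining.

Their theorem scales all LRs together. Practitioners also change the LRs of individual layers, and Adam does so continually through its preconditioner. One would therefore like to know three further things:

1. Does each layer have its own unique critical LR?
2. Is lowering an LR always safe?
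3. Is $\eta_\star$ insensitive to the frozen preconditioner?

All three answers are yes without momentum, and also without noise. We show that they fail when both are present, and determine by how much.

**Our Contributions.** Write $R=(1+\beta)/(1-\beta)$. All results concern mean-square stability in the model of Section 3, which has no weight decay.

- **Uniqueness does not extend to individual layers.** For every $\beta>0$, the stable LRs of one layer can form any prescribed finite pattern (Theorem 4.2). As $\beta\to1$, any continuous profile consistent with uniqueness can be approximated on compact sets (Theorem 4.3).
- **At fixed momentum the failure is limited.** We bound the change in $\eta_\star$ between any two preconditioners, with no restriction on the size of the noise (Theorem 5.1).
- **These limits are attained.** Up to a factor depending only on the number of layers, the normalized profiles $f$ on a box of multipliers are the solutions of $f(q)\lesssim f(p)+R^2\|p-q\|_\infty^2f(p)^2$ (Theorem 5.2). The worst drop is $\Theta(\min\{d,R\})$ (Theorem 5.3). With factor-two margins, stability can alternate $\Theta(R)$ times while one LR doubles (Corollary 5.4).

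## 2 Related Work

**Mean-Square Stability.** Wu et al. (2018) and Ma and Ying (2021) studied SGD through its second moments. Mulayoff and Michaeli (2024) found its exact threshold. With momentum, thresholds have been derived for structured or scalar noise models (Velikanov et al., 2023; Andreyev et al., 2026; Everett and Paquette, 2026) and for outer Nesterov momentum (Sharma et al., 2026). We know of no earlier description of the possible stable regions of layerwise LRs.

**Disconnected Stable Sets.** Stability of individual trajectories is known to hold on disconnected sets of hyperparameters (Ziyin et al., 2023; Meterez et al., 2026). Our examples concern mean-square stability, where this cannot happen for a single global LR. Their mechanism is the detuning of oscillators, a classical way to suppress flutter in mechanics (Kaza and Kielb, 1982).

**Comparison with Cai et al. (2026).** We use their variational criterion and covariance formula, stated below as Facts 3.1 and 3.2. Their criterion contains a commutator term that vanishes without momentum. Our constructions exploit this term, and our upper bounds come from a new inequality for it at the maximizer (Lemma A.1).

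## 3 Preliminary

**Notation.** For $\beta\in[0,1)$, put
$$R=\frac{1+\beta}{1-\beta},\qquad c=\frac1R,\qquad k=\frac{\beta}{1-\beta^2}=\frac{R-c}{4}.$$
We write $[A,B]=AB-BA$, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product.

**Problem Setup.** A *problem* is an i.i.d. sequence of symmetric $d\times d$ matrices $H_t=C+\Delta_t$ with finite second moments. We require that the mean $C\succeq0$ is nonzero and that $H_t$ vanishes on $\ker C$. In a *least-squares problem*, $H_t$ is drawn uniformly from a finite list of positive semidefinite matrices. For a fixed preconditioner $P\succ0$, the dynamics are
$$v_{t+1}=\beta v_t+(1-\beta)H_tx_t,\qquad x_{t+1}=x_t-\eta P^{-1}v_{t+1}.\tag{1}$$
When $C\succ0$, they are *stable* if $\mathbb E\|x_t\|^2\to0$ from every deterministic initial state.

When $C$ is singular, write $H_t=B\tilde H_tB^\top$, where $B$ has full column rank and $\mathbb E\tilde H_t\succ0$. For $v_0$ in the range of $B$, the vector $B^\top x_t$ follows (1) with Hessians $\tilde H_t$ and preconditioner
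$$\tilde P=(B^\top P^{-1}B)^{-1}.\tag{2}$$
Stability then refers to this reduced system, which agrees with the projection used by Cai et al. Inequalities $aP\preceq P'\preceq bP$ pass to the reduced preconditioners. We may therefore assume $C\succ0$ when proving upper bounds.

**The Critical LR.** For symmetric $X$, define
$$V=\mathbb E\operatorname{tr}(X\Delta_tX\Delta_t),\qquad T=\operatorname{tr}(XCXC),\qquad U_P=\operatorname{tr}(CXPX),$$
$$N_P=\|P^{-1/2}CXP^{1/2}-P^{1/2}XCP^{-1/2}\|_F^2.$$

**Fact 3.1** (Cai et al., Appendix F, exact criterion and its corollary). *If $C\succ0$, then (1) is stable exactly when $0<\eta<\eta_\star(P)$, where*
$$\frac1{\eta_\star(P)}=\max_{0\ne X\succeq0}\frac{V+cT-kN_P}{2U_P}.\tag{3}$$
*For $\eta>\eta_\star(P)$, the second-moment map has spectral radius greater than one.*

They state this in whitened coordinates, where $P=I$. The form (3) follows by substituting $P^{-1/2}H_tP^{-1/2}$ for $H_t$ and $P^{1/2}XP^{1/2}$ for $X$.

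The maximum is unchanged if taken over all nonzero symmetric $X$. To see this, let $P=I$, so that $N_I=2\operatorname{tr}(C^2X^2)-2T$. Replacing $X$ by $|X|$ preserves $X^2$. It cannot decrease $V$ or $T$, since both are quadratic forms of maps that preserve positive semidefiniteness.

Testing a top eigenvector gives $\eta_\star(P)\le\eta_{\rm fb}(P)$, where $\eta_{\rm fb}(P)=2R/\lambda_{\max}(P^{-1}C)$ is the full-batch threshold.

**Fact 3.2** (Cai et al., Appendix F, position-block lemma). *Let $0\prec C\prec2RI$, and put*
$$E=(1+\beta)I-(1-\beta)C,\qquad F=\begin{pmatrix}E&-\beta I\\ I&0\end{pmatrix},$$
$$\mathcal D(X)=CX+XC-c\,CXC+k[C,[C,X]].$$
*Then $F$ has spectral radius below one and $\mathcal D$ is invertible. For symmetric $Q$, the upper-left block of $\sum_{j\ge0}F^j\operatorname{diag}((1-\beta)^2Q,0)(F^\top)^j$ is $\mathcal D^{-1}(Q)$.*

**Layerwise LRs.** Split the coordinates into $m\ge2$ layers. For $\theta\in(0,\infty)^m$, let $P^{-1}$ act as $\theta_i$ on layer $i$, and write $\eta_\star(\theta)$ for the critical LR. The LR vector $\theta$ is stable exactly when $\eta_\star(\theta)>1$. Since $\eta_\star(t\theta)=\eta_\star(\theta)/t$, the stable region is star-shaped.

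We use two operations on problems. Multiplying $H_t$ by $s>0$ divides $\eta_\star$ by $s$. Taking a direct sum of independent problems, with corresponding layers merged, takes the minimum of their functions $\eta_\star$. Both operations preserve the least-squares class.

## 4 The Stable Region Can Have Almost Any Shape

### 4.1 Rank-One Noise and Resonance

All our examples are direct sums of problems with rank-one noise. Put
$$D(x,y)=x+y-cxy+k(x-y)^2,$$
which is positive on $(0,2R)^2$.

**Lemma 4.1.** *Let $H_t=C+\xi_tuu^\top$, where $C\succ0$, $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2=\sigma^2$. Let $(\lambda_i,e_i)$ be orthonormal eigenpairs of $P^{-1/2}CP^{-1/2}$, with all $\lambda_i<2R$. Set $\mu_i=\langle e_i,P^{-1/2}u\rangle^2$. Then $\eta_\star(P)-1$ has the sign of $1-\sigma^2G$, where*
$$G=\sum_{i,j}\frac{\mu_i\mu_j}{D(\lambda_i,\lambda_j)}.$$

*Proof.* In the whitened eigenbasis, the denominator of (3) minus its numerator is
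$$\sum_{i,j}D(\lambda_i,\lambda_j)X_{ij}^2-\sigma^2(u^\top Xu)^2.$$
By Cauchy–Schwarz, the maximum of $(u^\top Xu)^2/\sum_{i,j}D(\lambda_i,\lambda_j)X_{ij}^2$ over symmetric $X\ne0$ is $G$. ∎

Every $\sigma$ is attainable by a least-squares problem. Let $\xi_t=\sigma\sqrt{s-1}$ with probability $1/s$, and $\xi_t=-\sigma/\sqrt{s-1}$ otherwise. Then $H_t\succeq0$ for a large enough integer $s$.

For $C=I_n$, $u=\mathbf 1/\sqrt n$ and coordinate LRs $\ell_1,\dots,\ell_n<2R$, the lemma gives
$$G=\frac1{n^2}\sum_{i,j}\left(\frac1{\ell_i}+\frac1{\ell_j}-c+k\,\frac{(\ell_i-\ell_j)^2}{\ell_i\ell_j}\right)^{-1}.\tag{4}$$
Momentum turns each coordinate into a damped oscillator. Oscillators with equal LRs respond in phase to their shared noise. Separating the LRs suppresses the cross terms, even if this is done by raising an LR.

**A two-parameter example.** Take $\beta=0.9$ and
$$H_t=I\pm\frac15\begin{pmatrix}1&1\\1&1\end{pmatrix}$$
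with equally likely signs. Fix the first LR at $10$. Formula (4) with $\sigma=0.4$ gives the following values.

| Second LR | 5 | 10 | 15 | 20 |
|---|---|---|---|---|
| $\sigma^2G$ | 0.42 | 1.09 | 0.86 | 1.15 |
| Stable | yes | no | yes | no |

### 4.2 Arbitrary Patterns

Any positive momentum is enough to prescribe the pattern.

**Theorem 4.2** (Arbitrary slices). *Let $\beta\in(0,1)$, and let $\mathcal A,\mathcal B$ be disjoint nonempty compact subsets of $\{1\}\times(0,\infty)^{m-1}$. There is a least-squares problem with $C\succ0$ such that $\eta_\star>1$ on $\mathcal A$ and $\eta_\star<1$ on $\mathcal B$.*

The margins in this theorem may be very small. When $\beta$ is close to one, the values of $\eta_\star$ can be prescribed as well.

**Theorem 4.3** (Arbitrary star-shaped regions). *Let $f:(0,\infty)^m\to(0,\infty)$ be continuous, with $f(t\theta)=f(\theta)/t$ for all $t>0$. Let $\Theta\subset(0,\infty)^m$ be compact and $\varepsilon\in(0,1)$. For every $\beta$ sufficiently close to one, some least-squares problem satisfies*
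$$(1-\varepsilon)f\le\eta_\star\le(1+\varepsilon)f\quad\text{on }\Theta.$$

In this sense, star-shapedness is the only restriction on the stable region that holds uniformly in the momentum. Both theorems are proved in Appendix B.

## 5 Sharp Limits at Fixed Momentum

### 5.1 Changing the Preconditioner

**Theorem 5.1.** *Consider any problem and any $\beta\in[0,1)$. Suppose $aP\preceq P'\preceq bP$ with $0<a\le b$, and put $\delta=\log(b/a)$. Then*
$$\frac{\eta_\star(P')}{\eta_\star(P)}\le b\,\min\left\{d,\ \ R,\ \ e^{2k\delta},\ \ 3+19R^2\sinh^2(\delta)\,\frac{\eta_\star(P)}{\eta_{\rm fb}(P)}\right\}.$$

The proof is in Appendix A, and the preconditioners need not commute. Taking $b=1$ shows that lowering multipliers reduces the critical LR by a factor of at most $\min\{d,R\}$. For $\beta=0$ it is therefore always safe.

The third bound shows that $\eta_\star$ is continuous. More precisely, an error of a factor $e^{\pm\varepsilon}$ in the frozen preconditioner changes $\log\eta_\star$ by at most $(1+4k)\varepsilon\le(1+R)\varepsilon$.

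### 5.2 Which Profiles Occur

Let $\Omega=\{1\}\times[1,2]^{m-1}$. Call a continuous function $f:\Omega\to(0,1]$ with maximum one *$K$-admissible* if
$$f(q)\le K\left(f(p)+R^2\|p-q\|_\infty^2\,f(p)^2\right)\qquad\text{for all }p,q\in\Omega.\tag{5}$$

**Theorem 5.2** (Characterization). *There is an absolute constant $K_0\ge1$ such that the following hold for all $\beta\in[0,1)$ and $m\ge2$.*

*(a) For every problem, $\eta_\star/\max_\Omega\eta_\star$ is $K_0$-admissible.*

*(b) For every $K\ge1$ and every $K$-admissible $f$, some least-squares problem satisfies*
$$\frac{f}{K_0Km^2}\le\eta_\star\le f\quad\text{on }\Omega.$$

Informally, a valley where the critical LR falls to a small fraction $1/A$ of its maximum must have width at least of order $A/R$, with walls no steeper than a parabola. Any arrangement of such valleys occurs.

The next result shows that the first two bounds of Theorem 5.1 have the right order.

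**Theorem 5.3** (Largest drop). *For every integer $1\le n\le R/8$, there is a least-squares problem with two layers, two batches and $d=2n$ such that*
$$\eta_\star(1,1)\le\frac8n\,\eta_\star(1,2).$$

**Corollary 5.4** (Alternations with a margin). *For two layers, let $J(\beta)$ be the largest $J$, over all problems, for which there are points $1\le t_1<\dots<t_J\le2$ with $\eta_\star(1,t_j)$ alternately at least $2$ and at most $1/2$. Then $J(\beta)=\Theta(R)$ as $\beta\to1$.*

In particular, for $\beta$ near one, a relative change of $O(1-\beta)$ in the frozen preconditioner can change the critical LR by a factor of four. These three results are proved in Appendix B.

## 6 Conclusion

With both momentum and noise, the Edge of Stability is a single threshold along each ray of layerwise LRs, but it can be crossed arbitrarily often in other directions. Inequality (5) describes how irregular it can be.

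Three questions remain open. (i) We have not optimized the constants, and we do not know the right dependence on $m$ in Theorem 5.2. (ii) Our bounds do not cover weight decay. (iii) The constructions are worst-case, and whether these resonances occur in trained networks is an empirical question.

## Appendix A. Proof of the Upper Bounds

When $P=I$, write $U=\operatorname{tr}(CX^2)$, $N=\|[C,X]\|_F^2$ and $W=\|CX+XC\|_F^2$. Since $W-N=4T$, formula (3) becomes
$$\frac1{\eta_\star}=\max_X\frac{4V+cW-RN}{8U}.\tag{6}$$

### A.1 The Commutator at the Maximizer

**Lemma A.1.** *If $P=I$ and $\eta_\star=1$, some maximizer $X\succeq0$ of (6) satisfies*
$$N+c^2W\le8cU.$$

*Proof.* The idea is that the maximizer is a stationary covariance, so it dominates the corresponding lag-one covariance.

**Step 1. The boundary case.** We know that $\lambda_{\max}(C)\le2R$. If equality holds, the projector onto a top eigenvector is a maximizer. It has $N=0$, $W=16R^2$ and $U=2R$, so the claim holds. Assume from now on that $C\prec2RI$.

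**Step 2. The covariance.** Let $X\succeq0$ be a maximizer. It also maximizes over all symmetric matrices, so the first-order condition gives
$$\mathcal D(X)=Q:=\mathbb E[\Delta_tXΔ_t]\succeq0.$$
Let $\Sigma\succeq0$ be the series in Fact 3.2 for this $Q$. Its upper-left block is $X$, and
$$\Sigma=F\Sigma F^\top+\operatorname{diag}((1-\beta)^2Q,0).$$
The other blocks of this equation give
$$\Sigma=\begin{pmatrix}X&Z\\Z^\top&X\end{pmatrix},\qquad Z+\beta Z^\top=EX.$$
Adding and subtracting the transposed equation yields
$$Z+Z^\top=2X-c(CX+XC),\qquad Z-Z^\top=-[C,X].$$

**Step 3. Comparing the blocks.** Let $S=\operatorname{diag}(I,-I)$. Both $\Sigma$ and $S\Sigma S$ are positive semidefinite, so
$$0\le\langle\Sigma,S\Sigma S\rangle=2\|X\|_F^2-2\|Z\|_F^2.$$
By Step 2, $4\|Z\|_F^2=4\|X\|_F^2-8cU+c^2W+N$. The claim follows. ∎

### A.2 Changing the Momentum

Write $\eta_\star^{R}$ to show the dependence on the momentum.

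**Lemma A.2.** *For a fixed problem and preconditioner, and $1\le R_1\le R_2$,*
$$\eta_\star^{R_1}\le\eta_\star^{R_2}\le\frac{R_2}{R_1}\,\eta_\star^{R_1}.$$

*Proof.* The first inequality, also observed by Cai et al., is immediate from (6). For the second, whiten and scale so that $P=I$ and $\eta_\star^{R_1}=1$. Test (6) at $R_2$ with the matrix that Lemma A.1 provides at $R_1$. With $c_i=1/R_i$,
$$\frac{\eta_\star^{R_1}}{\eta_\star^{R_2}}\ge1-(R_2-R_1)\frac{N+c_1c_2W}{8U}\ge2-\frac{R_2}{R_1}.$$
Apply this along a geometric progression of $n$ steps from $R_1$ to $R_2$. For large $n$, the ratio is at least $(2-(R_2/R_1)^{1/n})^n$, which tends to $R_1/R_2$. ∎

### A.3 Proof of Theorem 5.1

**Step 1. A single comparison.** Whiten and scale so that $P=I$ and $\eta_\star(P)=1$. Then $\lambda_{\max}(C)$ equals
$$\Lambda:=2R\,\eta_\star(P)/\eta_{\rm fb}(P).$$
Take $X$ from Lemma A.1, and put $A=CX$. Work in an eigenbasis of $P'$, with eigenvalues $p_i$. The $(i,j)$ entry of the matrix defining $N_{P'}$ is
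$$\cosh(t_{ij})(A-A^\top)_{ij}+\sinh(t_{ij})(A+A^\top)_{ij},\qquad t_{ij}=\tfrac12\log(p_j/p_i).$$
Since $|t_{ij}|\le\delta/2$, squaring and applying Cauchy–Schwarz gives
$$N_{P'}-N\le\sinh^2(\delta/2)(N+W)+\sinh(\delta)\sqrt{NW}.$$
Let $\psi$ be $k/(2U)$ times the right side. Test (3) at $P'$ with $X$, using $V+cT-kN=2U$ and $U_{P'}\le bU$. This gives
$$\frac{\eta_\star(P)}{\eta_\star(P')}\ge\frac{1-\psi}{b},\tag{7}$$
which also holds trivially if $\psi\ge1$.

**Step 2. The bound $e^{2k\delta}$.** Lemma A.1 gives $\sqrt{NW}\le(N+c^2W)/(2c)\le4U$ and $N+W\le8RU$. Hence
$$\psi\le2k\sinh\delta+4kR\sinh^2(\delta/2).$$
Apply (7) to each consecutive pair in the sequence $(P')^{j/n}$, $0\le j\le n$. Each pair has parameters $b^{1/n}$ and $\delta/n$. Multiplying the inequalities and letting $n\to\infty$ gives $\eta_\star(P')\le be^{2k\delta}\eta_\star(P)$.

**Step 3. The bound $R$.** At $R=1$ we have $k=0$. Step 2 and Lemma A.2 therefore give
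$$\eta_\star^R(P')\le R\,\eta_\star^1(P')\le Rb\,\eta_\star^1(P)\le Rb\,\eta_\star^R(P).$$

**Step 4. The last bound.** We also have $N+W=4\operatorname{tr}(C^2X^2)\le4\Lambda U$ and $kN\le8ckU\le2U$. Thus $\psi\le z+z^2/4$, where $z=\sqrt{2k\Lambda}\sinh\delta$. By (7),
$$z\le\tfrac12\quad\Longrightarrow\quad\eta_\star(P')\le\tfrac{16}7\,b\,\eta_\star(P).\tag{8}$$
Step 2 covers $\delta=0$, so assume $\delta>0$. We apply (8) at the smaller momentum given by
$$R'=\min\left\{R,\ 1+\frac1{4\Lambda\sinh^2\delta}\right\}.$$
Its parameters satisfy $2k'\le R'-1$, and $\Lambda'\le\Lambda$ by Lemma A.2. Hence $z'\le1/2$. Using Lemma A.2 twice more,
$$\eta_\star^R(P')\le\frac R{R'}\,\eta_\star^{R'}(P')\le\frac{16}7\,b\max\{1,\,4R\Lambda\sinh^2\delta\}\,\eta_\star^R(P).$$
Substituting the definition of $\Lambda$ proves the bound, since $16/7<3$ and $128/7<19$.

**Step 5. The bound $d$.** Let $r_0(P)$ be the maximum in (3) with the term $kN_P$ deleted. Then
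$$1/\eta_\star(P)\le r_0(P)\le b\,r_0(P').$$
It remains to show that $r_0(P')\le d/\eta_\star(P')$.

Change coordinates so that $P'=I$ and $C$ is diagonal. Put $\Phi(X)=\mathbb E[\Delta_tX\Delta_t]+c\,CXC$. The argument following Fact 3.1 still applies, so a maximizer $X\succeq0$ satisfies $\Phi(X)=r_0(CX+XC)$.

Let $X_0$ be the diagonal part of $X$. The pinching inequality (Hayashi, 2002), which here is Cauchy–Schwarz, gives $X\preceq dX_0$. Hence
$$d\,\langle X_0,\Phi(X_0)\rangle\ge\langle X_0,\Phi(X)\rangle=2r_0\operatorname{tr}(CX_0^2).$$
Since $X_0$ commutes with $C$, testing (3) with it gives $1/\eta_\star(P')\ge r_0/d$. ∎

## Appendix B. The Constructions

### B.1 Proof of Theorem 4.2

Fix $p\in\mathcal B$. We construct a problem with $\eta_\star>1$ on $\mathcal A$ and $\eta_\star(p)<1$. By continuity, the second inequality persists near $p$. Finitely many such neighborhoods cover $\mathcal B$, and the direct sum of their problems proves the theorem.

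**Step 1. Weak coupling.** Use one coordinate per layer. For small $\tau>0$ and $i=2,\dots,m$, set
$$C_{11}=R,\qquad C_{ii}=\tau,\qquad C_{1i}=C_{i1}=\varepsilon_i\sqrt\tau,\qquad u_1=1,\qquad u_i=\varepsilon_ia_i\sqrt\tau.$$
All other entries of $C$ are zero, and the $a_i$ are chosen in Step 3. For small $\tau$ and $\varepsilon_i$, we have $C\succ0$, and Lemma 4.1 applies throughout $\mathcal A\cup\{p\}$.

In whitened coordinates, $G=\langle uu^\top,\mathcal D^{-1}(uu^\top)\rangle$. So $G$ is smooth in $\theta$ and the $\varepsilon_i$. It is even in each $\varepsilon_i$, as one sees by reflecting coordinate $i$. We can therefore compute its second-order terms one layer at a time.

**Step 2. One coupled layer.** Write $\varepsilon=\varepsilon_i$, $a=a_i$, $w=\tau\theta_i$ and $g=1/(R-w)$. The whitened data are
$$\begin{pmatrix}R&\varepsilon\sqrt w\\ \varepsilon\sqrt w&w\end{pmatrix},\qquad\begin{pmatrix}1\\ \varepsilon a\sqrt w\end{pmatrix}.$$
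The eigenvalues are $R+O(\varepsilon^2)$ and $w+O(\varepsilon^2)$. To first order, the lower eigenvector is $(-\varepsilon g\sqrt w,\,1)$. Thus
$$\mu_2=\varepsilon^2w(a-g)^2+O(\varepsilon^4),\qquad\mu_1=1+\varepsilon^2w(2ag-g^2)+O(\varepsilon^4).$$
The function $D(x,x)=2x-cx^2$ is stationary at $x=R$, with value $R$. Also $D(R,w)=R+k(R-w)^2$. Up to $O(\varepsilon^4)$, it follows that
$$RG-1=2\varepsilon^2w\left(2ag-g^2+\frac{R(a-g)^2}{R+k(R-w)^2}\right)=2\varepsilon^2w\,\frac{Ra^2+2ka(R-w)-k}{R+k(R-w)^2}.$$

**Step 3. Placing the peak.** Let $a_i$ be the positive root of
$$Ra^2+2k(R-2\tau p_i)a-k=0.$$
This root exists because $k>0$, and it equals $a_0+O(\tau)$ for some $a_0>0$ depending only on $\beta$. The last numerator in Step 2 becomes $2ka_i\tau(2p_i-\theta_i)$. Setting every $\varepsilon_i=\varepsilon$, we obtain, uniformly on $\mathcal A\cup\{p\}$,
$$RG(\theta)=1+\varepsilon^2\tau^2\left[\frac{4ka_0}{R+kR^2}\sum_{i\ge2}\left(p_i^2-(\theta_i-p_i)^2\right)+O(\tau)\right]+O_\tau(\varepsilon^4).$$
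The point $p$ has positive distance from $\mathcal A$. Choosing first $\tau$ and then $\varepsilon$ small gives $G(p)>\max_{\mathcal A}G$. Take $\sigma^{-2}$ strictly between these two values and apply Lemma 4.1. ∎

### B.2 A Single Valley

For $p,q\in(0,\infty)^m$, put
$$M=\max_i\frac{q_i}{p_i},\qquad h=1-\frac1M\min_i\frac{q_i}{p_i}.$$

**Lemma B.1.** *For all $\beta\in[0,1)$, $p\in(0,\infty)^m$ and $\sigma>0$, there is a least-squares problem whose critical LR $\eta^{(p)}$ satisfies $\eta^{(p)}(p)=2/(\sigma^2+c)$ and, for every $q$,*
$$M\,\eta^{(p)}(q)\ge\max\left\{\frac2{\sigma^2+c},\ \min\left\{R,\ \frac{kh^2}{40m^2\sigma^4}\right\}\right\}.$$

*Proof.* We build many oscillators whose LRs all agree on the ray through $p$ and spread out away from it.

**Step 1. The problem.** Let $w_1,\dots,w_n$ be probability vectors in $\mathbb R^m$, to be chosen in Step 2. Layer $i$ has parameters $x_{i1},\dots,x_{in}$. The loss depends on them only through
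$$y_j=\sum_i\sqrt{w_{ji}/p_i}\;x_{ij}.$$
Its Hessian in $y$ is $I_n+\xi_t\mathbf 1\mathbf 1^\top/n$, where $\xi_t$ is the two-valued noise of variance $\sigma^2$ from Section 4.1.

Consider the LR vector $\eta q$. Put $t=\eta M$ and $z_i=q_i/(Mp_i)\in(0,1]$. By (2), coordinate $y_j$ has LR $\ell_j=t\langle w_j,z\rangle\le t$. For $t<2R$, formula (4) gives $G\le(2/t-c)^{-1}$, with equality when $q=p$. This proves the value at $p$ and the first lower bound.

For $t\le R$ we have $2/t-c\ge1/t$, so (4) also gives
$$G\le\frac t{n^2}\sum_{i,j}\phi(w_i,w_j),\qquad\phi(w,w')=\frac1{1+tk\langle w-w',z\rangle^2}.\tag{9}$$

**Step 2. Choosing the weights.** Let $w,w'$ be independent and uniform on the probability simplex. The function $\phi$ is positive and jointly continuous in $(w,w',z,t)$ on a compact set, with $z\in[0,1]^m$ and $t\in[0,R]$. If the empirical law of the $w_j$ is close enough to uniform, the average in (9) is therefore at most $2\,\mathbb E\phi(w,w')$, simultaneously for all such $z$ and $t$. Fix such weights.

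**Step 3. Spreading of the LRs.** The remaining bound is trivial unless $k,h>0$. In that case the density of $\langle w,z\rangle$ is at most $(m-1)/h$.

To see this, take any level section of the simplex. Form two pyramids over it, with apexes at vertices where $z_i$ is smallest and largest. They lie in the simplex and have disjoint interiors. Their total relative volume is the density at that level times $h/(m-1)$, and this is at most one.

It follows that
$$G\le\frac{2(m-1)}h\int_{\mathbb R}\frac{t\,dx}{1+tkx^2}=\frac{2\pi(m-1)}h\sqrt{\frac tk}.$$
At $t=\min\{R,\,kh^2/(40m^2\sigma^4)\}$ this gives $\sigma^2G<1$, because $4\pi^2<40$. ∎

### B.3 Proof of Theorem 4.3

For $p\in\Theta$, apply Lemma B.1 with $\sigma^2=2/f(p)-c$. This is positive throughout $\Theta$ when $\beta$ is near one, and it gives $\eta^{(p)}(p)=f(p)$.

Let $q\in\Theta$. The coordinates of $q/M$ lie in $[(1-h)p_i,\,p_i]$. By uniform continuity, there is an $h_0>0$, independent of $p$, $q$ and $\beta$, such that $h\le h_0$ implies
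$$(1-\varepsilon)f(q)=(1-\varepsilon)\frac{f(q/M)}M\le\frac{f(p)}M\le\eta^{(p)}(q).$$
For $h>h_0$, the second lower bound in Lemma B.1 tends to infinity uniformly as $\beta\to1$, since $M$ and $\sigma$ stay bounded. So for all $\beta$ near one, every $\eta^{(p)}$ is at least $(1-\varepsilon)f$ on $\Theta$.

Fix such a $\beta$. The open sets $\{\eta^{(p)}<(1+\varepsilon)f\}$ cover $\Theta$. The direct sum over a finite subcover is the required problem. ∎

### B.4 Proof of Theorem 5.2

Let $p,q\in\Omega$ and $\rho=\|p-q\|_\infty\le1$.

**Step 1. Necessity.** Put $f=\eta_\star/\max_\Omega\eta_\star$. The preconditioners at $p$ and $q$ satisfy the hypothesis of Theorem 5.1 with $b\le2$ and $\delta\le\min\{2\rho,\log4\}$. Hence $\sinh\delta\le3\rho$.

The full-batch threshold dominates $\eta_\star$ and varies by a factor of at most two on $\Omega$. Thus $\eta_\star(p)/\eta_{\rm fb}(p)\le2f(p)$. The last bound of Theorem 5.1 now gives
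$$f(q)\le6f(p)+684R^2\rho^2f(p)^2.$$

**Step 2. Sufficiency.** For each $p$, apply Lemma B.1 with $\sigma^2=c/f(p)$. Then
$$Rf(p)\le\eta^{(p)}(p)\le2Rf(p).$$
We have $M\le2$, and $h\ge\rho/4$ because $p_1=q_1=1$. Writing $Y=kR^2\rho^2f(p)^2$, the lemma gives
$$\eta^{(p)}(q)\ge\frac12\max\left\{Rf(p),\ \min\left\{R,\ \frac Y{640m^2}\right\}\right\}.$$
Since $R=4k+c$, we also have $R^3\rho^2f(p)^2\le4Y+Rf(p)$. Combining this with (5) and $f(q)\le1$ yields
$$Rf(q)\le K\left(2Rf(p)+\min\{R,4Y\}\right)\le K(4+5120m^2)\,\eta^{(p)}(q).$$
The relatively open sets $\{\eta^{(p)}<3Rf\}$ cover $\Omega$. Take the direct sum over a finite subcover and multiply its Hessians by $3R$. The resulting problem satisfies (b). ∎

### B.5 Proof of Theorem 5.3

Use the problem from Step 1 of Lemma B.1 with $p=(1,1)$, weights $w_j=(1-j/n,\,j/n)$ and $\sigma^2=n/(2R)$. Since $\sigma\le1/4$, the choice $\xi_t=\pm\sigma$ gives two positive semidefinite batches. At $p$,
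$$\eta_\star(1,1)=\frac2{\sigma^2+c}<\frac{4R}n.$$

Now take $\theta=(1,2)$ and $\eta=R/2$, so that $\ell_j=\frac R2(1+j/n)\le R$. Each diagonal summand in (4) is at most $R$, and each off-diagonal summand is at most $4n^2/(k(i-j)^2)$. Since $R\ge8n$, we have $k\ge63R/256$. Therefore
$$G\le\frac Rn+\frac{4\pi^2n}{3k}\le\frac Rn+7<\frac{2R}n.$$
Hence $\sigma^2G<1$, and $\eta_\star(1,2)>R/2$. ∎

### B.6 Proof of Corollary 5.4

By Theorem 5.1, $\log\eta_\star(1,t)$ is $(1+2k)$-Lipschitz in $\log t$. Hence $(J-1)\log4\le(1+2k)\log2$, and $J=O(R)$.

For the lower bound, put $\varepsilon=1/(32K_0)$ and suppose $R\ge1/\varepsilon$. Let $\Gamma=1+\frac2{\varepsilon R}\mathbb Z$, and define
$$f(1,t)=\min\{1,\ \varepsilon+\varepsilon^2R^2\operatorname{dist}(t,\Gamma)^2\}.$$
Then $f\ge\varepsilon$, and $\sqrt f$ is $\varepsilon R$-Lipschitz. So $f$ is $2$-admissible.

Theorem 5.2(b) gives a problem with $4\varepsilon f\le\eta_\star\le f$. Within $[1,2]$, its critical LR is at most $\varepsilon$ on $\Gamma$ and at least $4\varepsilon$ at the midpoints between points of $\Gamma$. Multiplying the Hessians by $2\varepsilon$ gives $J\ge\varepsilon R$. ∎
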